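\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S^{m}}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ball}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\nn}{\langle n\rangle}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title[Sharp eigenvalue bounds for PINNs]{Sharp eigenvalue bounds and a critical
dimension for the Gram matrix of physics-informed neural networks for the
Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The training speed of a wide physics-informed neural network is set by the
eigenvalues of the Gram matrix of its differential neural tangent kernel. For the
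Poisson equation with Dirichlet data and a bias-free two-layer network with
activation $t_+^s$, Jin and Wu bounded the smallest eigenvalue from below by a
multiple of $\delta^{4s+4}N^{-(4s+4)/(d-2)}$, for $N$ points that are
$\delta$-separated in dimension $d\ge3$. We determine the sharp order in every fixed
dimension $d\ge2$, in terms of the separations $\delta_I$ and $\delta_B$ of the
interior and the boundary points, with no separation between the two sets. The order
is $\delta_B^{2s-1}$ if $\delta_B\le\delta_I$. Otherwise it is $\delta_I^{2s-1}$
times $(\delta_B/\delta_I)^{5-d}$, $1+\log(\delta_B/\delta_I)$ or $1$, according as
$d\le4$, $d=5$ or $d\ge6$. We also find the order of every eigenvalue for
quasi-uniform points with at least as many interior as boundary points, and give
two-sided bounds on the smallest eigenvalue for random points.
\end{abstract}

\maketitle

\section{Introduction}

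A physics-informed neural network (PINN) \cite{Raissi} approximates the solution of a
boundary value problem by minimizing its residuals at interior and boundary sampling
points. For wide networks, the training can be analyzed through the neural tangent
kernel (NTK) \cite{Jacot}. The residuals then follow a linear system whose matrix is
the Gram matrix of the differential neural tangent kernel (DNTK). Its smallest
eigenvalue gives the guaranteed rate of convergence, and its largest eigenvalue limits
the step size; see \cite{Gao} and \cite[Section 2]{JW}.

This matrix couples two different operators, and little is known quantitatively about
the coupling. Jin and Wu \cite{JW} treated the Poisson equation and bias-free
two-layer networks with the activation $t_+^s$. Suppose that $d\ge3$ and $s$ are
fixed, and that the $N$ points have lengths of order one and are jointly
$\delta$-separated. Then their Theorem 1 gives
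\begin{equation}\label{E:JW}
 \lambda_{\min}\gtrsim \delta^{4s+4}N^{-\frac{4s+4}{d-2}} .
\end{equation}
Their upper bound is quadratic in the smallest distance between points of the same
type, and their two bounds on $\lambda_{\max}$ differ by a factor $N$. They later
obtained eigenvalue decay rates for the integral operator of the DNTK with one fixed
differential operator \cite{JW2}. Lyu \cite{Lyu} gave positivity criteria for general
linear constraints, with a lower bound that is evaluated design by design.

In this work we find the sharp order of $\lambda_{\min}$ in the setting of \cite{JW}.
Theorem \ref{T:min} replaces \eqref{E:JW} by $\delta^{2s-1}$ for all $d\ge2$. More
precisely, it gives the sharp dependence on the interior and boundary separations,
which changes form at $d=5$. Theorem \ref{T:all} gives the order of $\lambda_{\max}$
for all point sets, and that of every eigenvalue for quasi-uniform sets with at least
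as many interior as boundary points. Theorem \ref{T:rand} treats random points. For
example, if $d=s=3$ and $N\asymp\delta^{-2}$, then \eqref{E:JW} reads $N^{-24}$,
whereas the sharp bound is $N^{-5/2}$.

Apart from \cite{JW}, the closest work is that of Liu, Mao and Xu \cite{LMX}, who
determined the spectra of the mass and stiffness matrices of shallow ReLU$^k$ networks
on spheres. The boundary block of our matrix is a positive combination of two such
matrices, so the exponent $2s-1$ for that block is theirs. For symmetric kernel
collocation, Wendland \cite{Wend} bounded the smallest eigenvalue by the separation
distance. Our results differ from these in two respects. First, interior and boundary
points may be parallel, so that the two operators act at the same point of the sphere.
Second, when $\delta_I\ll\delta_B$, the smallest eigenvalue of the full matrix can be
far below those of both diagonal blocks, and we determine its order. The critical
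dimension and the spectral gap in Theorem \ref{T:all} both come from this coupling.

For the NTK without differential operators, separation bounds in arbitrary dimension
can be found in \cite{KMM}; see also \cite{BRS} for random-feature kernels. Our proofs
borrow the estimate for functions with scattered zeros \cite{NWW}, and the idea of
Krieg and Sonnleitner \cite{KS} of averaging the holes of a random set instead of
taking the largest one. The critical dimension is that of the bi-Laplacian on the
$(d-1)$-dimensional sphere, familiar from the membrane model \cite{Kurt}.

Section \ref{S:setting} defines the matrix, Section \ref{S:results} states the
results, and Section \ref{S:proofs} contains the proofs. The symbols $\lesssim$ and
$\asymp$ hide positive constants that depend only on $d$, $s$ and the fixed parameters
of the statement in question. Unlike \cite{JW}, we do not compute these constants, and
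we make no claim for growing $d$.

\section{The DNTK and the infinite Gram matrix}\label{S:setting}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain. The Dirichlet problem for the
Poisson equation is sampled at nonzero points
\[
 X_I=\{x_p\}_{p=1}^{N_1}\subset\Omega,\qquad
 X_B=\{y_q\}_{q=1}^{N_2}\subset\partial\Omega,\qquad N=N_1+N_2 .
\]
The network is $f(x)=d_1^{-1/2}W^{(2)}\sigma(W^{(1)}x)$, with standard Gaussian
weights and $\sigma(t)=t_+^s$ for an integer $s\ge3$. As $d_1\to\infty$, its DNTK for
an operator $\mathcal A$ at $x$ and an operator $\mathcal B$ at $y$ becomes
\begin{equation}\label{E:DNTK}
 \E_{u\sim\mathcal N(0,I_d)}
 \langle\mathcal A\varphi_u(x),\mathcal B\varphi_u(y)\rangle,
 \qquad \varphi_u(x)=\big(\sigma(u\cdot x),\ \sigma'(u\cdot x)x\big).
\end{equation}
We take the Laplacian at the points of $X_I$ and the identity at those of $X_B$. The
resulting $N\times N$ matrix $\Theta$ is the matrix $\Theta_f^\infty(X)$ of \cite{JW}.
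Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$.

The lengths of the points enter only through the diagonal matrix
\[
 D=\operatorname{diag}\big(|x_1|^{s-2},\dots,|x_{N_1}|^{s-2},
 |y_1|^s,\dots,|y_{N_2}|^s\big).
\]
Let $b$ and $B$ be its smallest and largest diagonal entries. They agree with $b_s(X)$
and $B_s(X)$ of \cite{JW} up to a factor of at most $s(s-1)$. We write
\[
 \bar x=x/|x|,\qquad m=d-1,\qquad \alpha=s-\tfrac12,\qquad \tau=\alpha+\tfrac m2 .
\]
Finally, $n_*$ is the dimension of the space of homogeneous harmonic polynomials of
degree $s$ on $\R^d$.

\section{Bounds on the eigenvalues}\label{S:results}

\begin{definition}
Let $0<\delta\le1$. A finite set of nonzero points is \emph{$\delta$-separated} if
$1-(\bar x\cdot\bar y)^2\ge\delta^2$ for any two of its points. Its \emph{covering
radius} is the largest geodesic distance from a point of $\Sp$ to the set of its
directions $\bar x$. A set of $n$ points is \emph{$\kappa$-quasi-uniform}, where
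$\kappa\ge1$, if it is $\kappa^{-1}n^{-1/m}$-separated and has covering radius at most
$\kappa n^{-1/m}$.
\end{definition}

The order of the smallest eigenvalue is described by the function
\[
 \Lambda(a,r)=\begin{cases} r^{2s-1},& r\le a,\\
 a^{2s-1}\Phi_d(r/a),& r\ge a,\end{cases}
 \qquad\text{where}\qquad
 \Phi_d(t)=\begin{cases}t^{5-d},&2\le d\le4,\\ 1+\log t,&d=5,\\ 1,&d\ge6.\end{cases}
\]
Changing $a$ and $r$ by bounded factors changes $\Lambda$ by a bounded factor.

We sketch where $\Lambda$ comes from. By homogeneity, $1/\lambda_{\min}$ is the cost,
in a Sobolev space on $\Sp$, of prescribing $LF$ at the interior directions and $F$ at
the boundary directions. Here $L$ is a shifted Laplace--Beltrami operator. If $LF$
vanishes on a fine set, then $\|LF\|_{L^2}^2$ carries a large penalty. The cost of one
boundary value is therefore the bi-Laplacian capacity of a ball of radius $\delta_I$
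inside a ball of radius $\delta_B$. This capacity changes form at $m=4$.

\begin{theorem}[The smallest eigenvalue]\label{T:min}
Let $d\ge2$ and $s\ge3$. There are $c,C>0$, depending only on $d$ and $s$, with the
following properties.
\begin{itemize}
\item[(i)] If $X_I$ is $\delta_I$-separated, $X_B$ is $\delta_B$-separated and
$\delta=\min\{\delta_I,\delta_B\}$, then
\[
 \Theta\succeq c\,D\begin{bmatrix}\delta^{2s-5}I_{N_1}&0\\
 0&\Lambda(\delta_I,\delta_B)I_{N_2}\end{bmatrix}D .
\]
In particular,
$\lambda_{\min}(\Theta)\ge c\,b^2\Lambda(\delta_I,\delta_B)\ge c\,b^2\delta^{2s-1}$.
\item[(ii)] If $X_I$ has covering radius $\rho_I$ and $N_2>n_*$, then
\[
 \lambda_{\min}(\Theta)\le C B^2\Lambda\big(\rho_I,N_2^{-1/m}\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The two bounds match whenever $X_I$ and $X_B$ are quasi-uniform, $N_2>n_*$ and
$b\asymp B$, whatever the ratio $N_1/N_2$. Quasi-uniform sets exist at every small
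scale $r$. Take a maximal family of lines with mutual angles at least $3r$, and for
each line $\R x$ with $|x|=1$, keep $x$ and one direction at distance $r$ from $-x$.
On a ball or a shell centered at the origin, these directions can be realized with
$b\asymp B$. Hence (i) is sharp for all small $\delta_I$ and $\delta_B$.
\end{remark}

\begin{remark}
The condition $N_2>n_*$ is needed. Fix at most $n_*$ boundary points at which
homogeneous harmonic polynomials of degree $s$ interpolate arbitrary data. Lemma
\ref{L:corr} below, with such a polynomial as $F_0$, then gives
$\lambda_{\min}\gtrsim b^2\delta_I^{2s-5}$. For $s=3$ this also shows that the term of
order $\epsilon_x^2$ in \cite[Theorem 1(ii)]{JW} cannot hold. Its proof applies a
Lipschitz bound to the step function in that case. We do not use that statement.
\end{remark}

\begin{theorem}[The largest and the intermediate eigenvalues]\label{T:all}
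Let $d\ge2$ and $s\ge3$.
\begin{itemize}
\item[(i)] For all nonzero sampling points,
$\lambda_{\max}(\Theta)\asymp\sum_p|x_p|^{2s-4}+\sum_q|y_q|^{2s}$.
\item[(ii)] Let $X_I$ and $X_B$ be $\kappa$-quasi-uniform, with
$N_1\ge N_2\ge N_0(d,s,\kappa)$. Then
$b^2\gamma_j\lesssim\lambda_j(\Theta)\lesssim B^2\gamma_j$ for all $j$, where
\[
 \gamma_j=\begin{cases}
 N_1\,j^{-1-\frac{2s-5}{m}},& 1\le j\le N_1+n_*,\\[2pt]
 N_1^{-1-\frac{2s-5}{m}}N_2\,i^{-\frac4m}+\Lambda\big(N_1^{-1/m},N_2^{-1/m}\big),
 & j=N_1+n_*+i,\quad 1\le i\le N_2-n_*.
 \end{cases}
\]
\end{itemize}
\end{theorem}

For $d\le4$ and $b\asymp B$, the spectrum thus drops by a factor of order $N_1/N_2$
after the index $N_1+n_*$. Below this gap it decays like $i^{-4/m}$, as for the inverse
bi-Laplacian, for every $s$.

\begin{theorem}[Random sampling points]\label{T:rand}
Let $d\ge3$, $s\ge3$, $\kappa\ge1$, $\frac12<\theta<1$ and $\varepsilon>0$. Suppose
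that the $N$ directions are independent, with densities between $\kappa^{-1}$ and
$\kappa$ on $\Sp$, and that $N_2\ge N^\theta$. Then for large $N$, with probability at
least $1-\varepsilon$,
\[
 b^2N^{-\frac{2s-3}{m}}N_2^{-\frac4m}\lesssim\lambda_{\min}(\Theta)
 \lesssim \chi\,B^2N^{-\frac{2s-3}{m}}N_2^{-\frac4m}.
\]
Here $\chi=1$ if $d\ge4$ or $N_1\le\kappa N_2$, and $\chi=\log N$ otherwise.
\end{theorem}

\begin{remark}
For $N_1\asymp N_2$ the order is $N^{-(2s+1)/m}$. Random directions have
$\delta\asymp N^{-2/m}$, so the separation bound alone gives only $N^{-(4s-2)/m}$.
Theorem \ref{T:rand} does not cover $d=2$ or $N_2\le\sqrt N$, and it leaves a
logarithmic gap when $d=3$ and $N_1\gg N_2$.
\end{remark}

\section{The proofs of Theorems \ref{T:min}, \ref{T:all} and \ref{T:rand}}
\label{S:proofs}

\subsection{Preliminaries on spherical harmonics}
We refer to \cite{AH} for background. Let $\Y_n$ be the space of spherical harmonics
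of degree $n$ on $\Sp$, let $\Pi_n$ be the projection onto it, and put $\nn=1+n$. Then
$\dim\Y_n\asymp\nn^{m-1}$ and $\dim\Y_s=n_*$. The Sobolev space $H^t(\Sp)$ has the
norm $\|F\|_t^2=\sum_n\nn^{2t}\|\Pi_nF\|_{L^2}^2$. The addition formula and
Bernstein's inequality give
\begin{equation}\label{E:Bern}
 \|Y\|_{C^j}\lesssim\nn^{j+(m-1)/2}\|Y\|_0,\qquad Y\in\Y_n .
\end{equation}
Let $0<r\le1$, and let $W\subset\Sp$ have pairwise distances at least $r$. The
embedding of $H^m$ in $C$, rescaled to disjoint caps of radius $r/2$, gives
\begin{equation}\label{E:samp}
 \sum_{w\in W}G(w)^2\lesssim r^{-m}\|G\|_0^2+r^m\|G\|_m^2 .
\end{equation}

In polar coordinates, $\Delta(|x|^sF(\bar x))=|x|^{s-2}LF(\bar x)$, where
\[
 L=\Delta_{\Sp}+s(s+d-2).
\]
The operator $L$ acts on $\Y_n$ as multiplication by $L_n=(s-n)(s+n+d-2)$. Thus
$L_s=0$, and $|L_n|\asymp\nn^2$ for $n\ne s$. Define
\[
 \HH=\{F\in H^\tau:\ \Pi_nF=0\text{ if }n>s\text{ and }n-s\text{ is even}\},\qquad
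 SF=\big((LF(\bar x_p))_p,\ (F(\bar y_q))_q\big).
\]
The map $S:\HH\to\R^N$ is bounded, since $\tau-2>m/2$. The space $\HH$ contains $\Y_s$,
the constants, and every $F\in H^\tau$ with $F(-x)=(-1)^{s+1}F(x)$. We say that a
function satisfying the last identity has the \emph{right parity}.

\begin{lemma}\label{L:red}
There is a Hilbert norm $\|\cdot\|$ on $\HH$, equivalent to $\|\cdot\|_\tau$ and
independent of the sampling points, for which $\Theta=DSS^*D$.
\end{lemma}

\begin{proof}
By dominated convergence, $x\mapsto\varphi_u(x)$ is a $C^2$ map from
$\R^d\setminus\{0\}$ into the square integrable functions of $u$. Hence \eqref{E:DNTK}
is obtained by applying $\mathcal A$ in $x$ and $\mathcal B$ in $y$ to
\[
 |x|^s|y|^s\,\mathcal K(\bar x\cdot\bar y),\qquad
 \mathcal K(t)=\mathcal K_s(t)+s^2t\,\mathcal K_{s-1}(t),\qquad
 \mathcal K_k(\bar x\cdot\bar y)=\E\,(u\cdot\bar x)_+^k(u\cdot\bar y)_+^k .
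\]
Splitting $u$ into length and direction shows that the eigenvalue $a_{n,k}$ of
$\mathcal K_k$ on $\Y_n$ is a positive constant times the squared Funk--Hecke
coefficient of $t_+^k$. By \cite[Appendix D.2]{Bach} (see also \cite[Lemma 2]{JW}),
this coefficient is nonzero for $n\le k$. For $n>k$ it vanishes if $n-k$ is even, and
otherwise its modulus is a positive constant times
$\Gamma(\frac{n-k}2)/\Gamma(\frac{n+k+d}2)\asymp n^{-k-d/2}$.

The normalized Legendre polynomials satisfy $tP_0=P_1$ and
$(2n+d-2)tP_n=(n+d-2)P_{n+1}+nP_{n-1}$ for $n\ge1$. So the eigenvalue of
$t\mathcal K_{s-1}$ on $\Y_n$ is a convex combination of $a_{n\pm1,s-1}$. It follows
that the eigenvalue $\mu_n$ of $\mathcal K$ is zero if $n>s$ and $n-s$ is even, and
that $\mu_n\asymp\nn^{-2\tau}$ otherwise.

Put $\|F\|^2=\sum_{\mu_n>0}\mu_n^{-1}\|\Pi_nF\|_0^2$. With orthonormal bases
$\{Y_{n,j}\}_j$ of $\Y_n$, we have
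$\mathcal K(\bar x\cdot\bar y)=\sum_n\mu_n\sum_jY_{n,j}(\bar x)Y_{n,j}(\bar y)$. After
at most two derivatives in each variable, the $n$th term is $O(\nn^{4-2s})$ by
\eqref{E:Bern}. We may therefore differentiate termwise, which gives
$\Theta=D\sum_{n,j}\mu_n(SY_{n,j})(SY_{n,j})^\top D=DSS^*D$.
\end{proof}

Let $\bar\lambda_j$ be the eigenvalues of $SS^*$. By the min-max principle,
\begin{equation}\label{E:minmax}
 \bar\lambda_j=\max_{\dim V=j}\ \min_{0\ne F\in V}\frac{|SF|^2}{\|F\|^2}
 =\min_{\operatorname{codim}V<j}\ \max_{0\ne F\in V}\frac{|SF|^2}{\|F\|^2},
 \qquad b^2\bar\lambda_j\le\lambda_j(\Theta)\le B^2\bar\lambda_j .
\end{equation}
We also use the following duality, for a positive diagonal matrix $E$:
\begin{equation}\label{E:dual}
 \text{if every $z\in\R^N$ equals $SF$ for some $F$ with
 $\|F\|^2\le z^\top E^{-1}z$, then $SS^*\succeq E$.}
\end{equation}
Indeed, $z=Ew$ gives
$w^\top Ew=\langle S^*w,F\rangle\le\|S^*w\|(w^\top Ew)^{1/2}$.

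For $0<r\le\frac14$, let $\CC(x,r)$ be the \emph{double cap} formed by the open caps of
radius $r$ about $\pm x$. It is a ball for the angle between lines. Fix an integer
$k_0>\max\{\tau,m+2\}$. An \emph{$r$-atom} is a $C^{k_0}$ function of the right parity,
supported in some $\CC(x,r)$, whose derivatives of order $j\le k_0$ are $O(r^{-j})$.
Rescaling a fixed cutoff gives an $r$-atom $\beta_{x,r}$ that equals $1$ on the cap of
radius $r/2$ about $x$. The next estimate is of a standard type.

\begin{lemma}\label{L:atom}
Let $f_i$ be $r_i$-atoms, where the ratios of the radii are powers of two. Suppose that
the double caps of any one radius have bounded overlap. Then for $0<t<k_0$,
\[
 \Big\|\sum_ic_if_i\Big\|_t^2\lesssim\sum_ic_i^2\,r_i^{m-2t}.
\]
\end{lemma}

\begin{proof}
Let $F_r=\sum_{r_i=r}c_if_i$. Bounded overlap gives
$\|F_r\|_0^2+r^{2k_0}\|F_r\|_{k_0}^2\lesssim r^m\sum_{r_i=r}c_i^2$. Since the radii are
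dyadic, $\sum_rr^{2t}(1+(r\nn)^{2k_0})^{-1}\lesssim\nn^{-2t}$. By the Cauchy--Schwarz
inequality,
\[
 \nn^{2t}\Big\|\Pi_n\sum_rF_r\Big\|_0^2
 \lesssim\sum_rr^{-2t}\big(1+(r\nn)^{2k_0}\big)\|\Pi_nF_r\|_0^2 .
\]
Summing over $n$ proves the claim.
\end{proof}

The two parts of the next lemma are variants of results in \cite{NWW} and \cite{KS}.

\begin{lemma}\label{L:zero}
Let $t>m/2$.
\begin{itemize}
\item[(i)] If $G\in H^t$ vanishes on a set of covering radius $\rho$, then
$\|G\|_0\lesssim\rho^t\|G\|_t$.
\item[(ii)] Let $W$ consist of $n\ge1$ independent points of $\Sp$ with densities at
least $\kappa^{-1}$. For each fixed $g\in L^2$,
\[
 \E\sup\big\{|\langle g,G\rangle_{L^2}|:\ \|G\|_t\le1,\ G|_W=0\big\}
 \lesssim n^{-t/m}\|g\|_0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
There is $\eta>0$ such that, on the unit cube of $\R^m$,
$\|G\|_{L^2}\lesssim|G|_{H^t}$ whenever $G$ vanishes on an $\eta$-dense subset. Here
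$|G|_{H^t}$ is the Sobolev--Slobodeckij seminorm. Otherwise there would be $G_j$ with
unit $H^t$ norm and $|G_j|_{H^t}\to0$, vanishing on $1/j$-dense sets. A subsequence
converges in $H^{\lceil t\rceil-1}$, hence in $H^t$ and uniformly. Its limit has norm
one and vanishes identically, which is impossible.

For a large constant $A$, let $U_r$ be the set of $x$ such that every point within
distance $Ar$ of $x$ is within distance $r$ of $W$. We claim that
\begin{equation}\label{E:local}
 \|G\|_{L^2(U_r)}\lesssim r^t\|G\|_t\qquad\text{if }G|_W=0 .
\end{equation}
This is trivial unless $r$ is small. For small $r$, use finitely many charts and tile
them by cubes of side $A'r$, where $1\ll A'\ll A$. In every cube that meets $U_r$, the
points of $W$ are $\eta A'r$-dense. Rescale the inequality on the unit cube and sum the
squared seminorms over these cubes. This proves \eqref{E:local}, and $r=\rho$ gives
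(i).

For (ii), put $r_j=2^jn^{-1/m}$ for $j\ge0$. A cap of radius $Ar_j$ is covered by
$O(1)$ caps of radius $r_j/2$. If each of them meets $W$, then the center lies in
$U_{r_j}$. Hence $\mathbb P(x\notin U_{r_j})\lesssim\exp(-c2^{jm})$. The sets
$V_j=U_{r_j}\setminus\bigcup_{i<j}U_{r_i}$ partition $\Sp$, and
$\E\|g\|_{L^2(V_j)}^2\lesssim\exp(-c'2^{jm})\|g\|_0^2$. By \eqref{E:local}, the
supremum is at most $C\sum_jr_j^t\|g\|_{L^2(V_j)}$. Taking expectations gives (ii).
\end{proof}

\subsection{Lower bound on the smallest eigenvalue}
Assume the hypotheses of Theorem \ref{T:min}(i), and put $h=\delta/4$. We first show
that the interior data can be changed without changing the boundary data.

\begin{lemma}\label{L:corr}
For $F_0\in\HH\cap C^{k_0}$ and $z^I\in\R^{N_1}$, there is $F\in\HH$, depending
linearly on $(F_0,z^I)$, such that $LF(\bar x_p)=z^I_p$ for all $p$,
$F(\bar y_q)=F_0(\bar y_q)$ for all $q$, and
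\[
 \|F\|^2\lesssim\|F_0\|_\tau^2
 +h^{4-2\alpha}\big(|z^I|^2+h^{-m}\|LF_0\|_0^2+h^m\|LF_0\|_m^2\big).
\]
In particular, if $\|F_0\|_t^2\lesssim h^{4-2t}A$ for $t\in\{2,\tau,m+2\}$, then
\begin{equation}\label{E:corr}
 \|F\|^2\lesssim h^{4-2\alpha}|z^I|^2+h^{4-2\tau}A .
\end{equation}
\end{lemma}

\begin{proof}
The double caps $\CC(\bar x_p,h)$ are disjoint, and each contains at most one boundary
direction. Let $e_p$ be this direction, with its sign chosen so that
$t_p=e_p\cdot\bar x_p>0$. If there is none, let $e_p=\bar x_p$. Define
\[
 \psi_p(x)=(1-|e_p\cdot x|)\,\beta_{\bar x_p,h}(x).
\]
On $\CC(\bar x_p,h)$ the first factor is smooth and $O(h^2)$, its gradient is $O(h)$,
and its higher derivatives are $O(1)$. So $h^{-2}\psi_p$ is an $h$-atom. The function
$\psi_p$ vanishes at every $\bar y_q$, and near every $\bar x_{p'}$ with $p'\ne p$.
Since $\Delta_{\Sp}(e_p\cdot x)=-m\,e_p\cdot x$, we have
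\[
 L\psi_p(\bar x_p)=m\,t_p+s(s+d-2)(1-t_p)\ge m .
\]
Therefore
\[
 F=F_0+\sum_p\frac{z^I_p-LF_0(\bar x_p)}{L\psi_p(\bar x_p)}\,\psi_p
\]
has the required values. Lemma \ref{L:atom} gives
$\|F-F_0\|^2\lesssim h^{4-2\alpha}\sum_p|z^I_p-LF_0(\bar x_p)|^2$. It remains to apply
\eqref{E:samp} to $LF_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:min}(i)]
Let $z=(z^I,z^B)\in\R^N$. We spread each boundary value over the scales between
$\delta$ and $\delta_B$, as in the classical test functions for capacities. Let
$J\ge0$ be the largest integer with $2^J\delta\le\delta_B$, and put
\[
 r_j=2^jh,\qquad \Sigma=\sum_{j=0}^J2^{j(4-m)}\asymp\Phi_d(\delta_B/\delta),\qquad
 F_0=\sum_qz^B_q\sum_{j=0}^J\frac{2^{j(4-m)}}{\Sigma}\,\beta_{\bar y_q,r_j}.
\]
The double caps $\CC(\bar y_q,r_J)$ are disjoint, so $F_0(\bar y_q)=z_q^B$. For
$2\le t<k_0$, Lemma \ref{L:atom} and $r_j\ge h$ give
\[
 \|F_0\|_t^2\lesssim|z^B|^2h^{4-2t}\sum_{j=0}^J\frac{2^{2j(4-m)}}{\Sigma^2}\,r_j^{m-4}
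 =h^{4-2t}\,\frac{h^{m-4}|z^B|^2}{\Sigma}.
\]
By \eqref{E:corr}, there is $F\in\HH$ with $SF=z$ and
\[
 \|F\|^2\lesssim h^{4-2\alpha}|z^I|^2+\frac{h^{-2\alpha}}{\Sigma}|z^B|^2
 \asymp\frac{|z^I|^2}{\delta^{2s-5}}+\frac{|z^B|^2}{\Lambda(\delta_I,\delta_B)} .
\]
Now \eqref{E:dual} gives the matrix inequality. The bound on $\lambda_{\min}$ follows
because $1\le\Phi_d(t)\le t^3$ for $t\ge1$, so that
$\delta^{2s-1}\le\Lambda(\delta_I,\delta_B)\le\delta^{2s-5}$.
\end{proof}

\subsection{Upper bound on the smallest eigenvalue}
Consider the subspace
\[
 V_0=\{F\in\HH:\ \Pi_sF=0,\ LF(\bar x_p)=0\text{ for all }p\},
\]
whose codimension is at most $N_1+n_*$. Put
$\omega_n=\min\{\rho_I^{2\tau-4}\nn^{-4},\nn^{-2\tau}\}$. For $F\in V_0$, Lemma
\ref{L:zero}(i) applied to $LF\in H^{\tau-2}$ gives
\begin{equation}\label{E:V0}
 \|F\|_2\asymp\|LF\|_0\lesssim\rho_I^{\tau-2}\|F\|,\qquad\text{and hence}\qquad
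 \sum_n\omega_n^{-1}\|\Pi_nF\|_0^2\lesssim\|F\|^2 .
\end{equation}
Moreover, for $0<r\le1$,
\begin{equation}\label{E:tail}
 \sum_{\nn\ge1/r}\nn^{m-1}\omega_n\lesssim\Lambda(\rho_I,r).
\end{equation}
Indeed, the sum is always at most
$\sum_{\nn\ge1/r}\nn^{-1-2\alpha}\lesssim r^{2\alpha}$. If $\rho_I<r$, splitting it at
$1/\rho_I$ gives the bound
\[
 \rho_I^{2\alpha+m-4}\sum_{1/r\le\nn\le1/\rho_I}\nn^{m-5}+C\rho_I^{2\alpha}
 \lesssim\rho_I^{2\alpha}\,\Phi_d(r/\rho_I).
\]

\begin{proof}[Proof of Theorem \ref{T:min}(ii)]
We may assume that $\bar\lambda_N>0$. Let $n_0\ge0$ be the largest integer with
$\sum_{n<n_0}\dim\Y_n\le(N_2-n_*)/2$. Since $N_2>n_*$, we have $N_2-n_*\asymp N_2$, and
so $1+n_0\asymp N_2^{1/m}$. Let $V$ consist of those $F\in V_0$ with $\Pi_nF=0$ for
$n<n_0$. By \eqref{E:Bern}, the Cauchy--Schwarz inequality, \eqref{E:V0} and
\eqref{E:tail},
\begin{equation}\label{E:sup}
 \|F\|_{L^\infty}^2\lesssim\Lambda(\rho_I,N_2^{-1/m})\,\|F\|^2,\qquad F\in V .
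\end{equation}

The range of $S^*$ has dimension $N$, and $|SF|^2\ge\bar\lambda_N\|F\|^2$ on it. Its
intersection with $V$ has dimension $k\ge(N_2-n_*)/2$. Let $F_1,\dots,F_k$ be an
orthonormal basis of this intersection. For each $y$, the sum $\sum_iF_i(y)^2$ is the
squared norm of evaluation at $y$ on their span. Thus \eqref{E:sup} gives
\[
 k\bar\lambda_N\le\sum_{i=1}^k|SF_i|^2=\sum_q\sum_{i=1}^kF_i(\bar y_q)^2
 \lesssim N_2\,\Lambda(\rho_I,N_2^{-1/m}).
\]
Dividing by $k\gtrsim N_2$ and using \eqref{E:minmax} completes the proof.
\end{proof}

\subsection{Bounds on the largest and the intermediate eigenvalues}
We now prove Theorem \ref{T:all}. The diagonal entries of $SS^*$ are $O(1)$, so
$\lambda_{\max}(\Theta)\le\operatorname{tr}\Theta\lesssim\operatorname{tr}D^2$. The
function $F=1$ has $LF=s(s+d-2)$, so
$\lambda_{\max}(\Theta)\ge|DSF|^2/\|F\|^2\gtrsim\operatorname{tr}D^2$. This proves (i).

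For (ii), put $h_1=N_1^{-1/m}$ and $h_2=N_2^{-1/m}$. Then
$\delta\asymp\rho_I\asymp h_1\le h_2$. Note that $1+(2s-5)/m=(2\tau-4)/m$.

\smallskip\noindent\emph{Upper bounds.}
Write $G_k=\sum_{2^k\le\nn<2^{k+1}}\Pi_nG$, and let $W$ and $r$ be as in
\eqref{E:samp}. Apply \eqref{E:samp} at scale $r$ to $\sum_{2^k<1/r}G_k$, and at scale
$2^{-k}$ to each remaining $G_k$. This gives
\begin{equation}\label{E:samp2}
 \Big(\sum_{w\in W}G(w)^2\Big)^{1/2}
 \lesssim r^{-m/2}\|G\|_0+\sum_{2^k\ge1/r}2^{km/2}\|G_k\|_0 .
\end{equation}
Using this for $LF$ and for $F$, both with $r\asymp h_1$, we get
$|SF|^2\lesssim N_1\|F\|_2^2+h_1^{2\alpha-4}\|F\|^2$. With fewer than $j$ linear
conditions we can force $\Pi_nF=0$ for $\nn<cj^{1/m}$. Then
$\|F\|_2^2\lesssim j^{-(2\tau-4)/m}\|F\|^2$. For $j\le N_1+n_*$ we also have
$h_1^{2\alpha-4}\lesssim\gamma_j$, so \eqref{E:minmax} gives
$\bar\lambda_j\lesssim\gamma_j$.

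For $j=N_1+n_*+i$, fewer than $j$ conditions force $F\in V_0$ and $\Pi_nF=0$ for
$\nn<ci^{1/m}$. By \eqref{E:V0},
$\|F\|_0^2\lesssim i^{-4/m}h_1^{2\tau-4}\|F\|^2$. Apply \eqref{E:samp2} to $F$ on the
boundary directions, with $r\asymp h_2$. The weights $\omega_n$ vary by a bounded
factor on each dyadic block. So by the Cauchy--Schwarz inequality, \eqref{E:V0} and
\eqref{E:tail}, the sum over $k$ is $O(\Lambda(h_1,h_2)^{1/2}\|F\|)$. Hence
$|SF|^2\lesssim\gamma_j\|F\|^2$, and again $\bar\lambda_j\lesssim\gamma_j$.

\smallskip\noindent\emph{Lower bounds.}
Let $W$ be the set of directions of a $\kappa$-quasi-uniform set of $n$ points, and let
$1\le k\le c_0n$ with $c_0$ small. Choose $k$ disjoint double caps of a common radius
$r\asymp k^{-1/m}$, and let $U_k(W)$ be the span of the corresponding functions
$\beta_{x,r}$. By the covering property, each of them equals $1$ at $\gtrsim n/k$
points of $W$. Lemma \ref{L:atom} therefore gives
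\begin{equation}\label{E:test}
 \|G\|_t^2\lesssim n^{-1}k^{2t/m}\sum_{w\in W}G(w)^2,
 \qquad G\in U_k(W),\quad 0<t<k_0 .
\end{equation}

For $j\le c_0N_1$, let $W$ be the interior directions and take $F=L^{-1}G$ with
$G\in U_j(W)$. This is possible because $L$ is invertible on functions of the right
parity. Then \eqref{E:test} with $t=\tau-2$ gives $\bar\lambda_j\gtrsim\gamma_j$.

For $c_0N_1<j\le N_1+n_*$ we have $\gamma_j\asymp h_1^{2\alpha-4}$. Since $N_2$ is
large, \eqref{E:Bern} and the covering property give
$\|Y\|\lesssim\max_q|Y(\bar y_q)|$ for $Y\in\Y_s$. Apply Lemma \ref{L:corr} with
$F_0\in\Y_s$, for which $LF_0=0$. It yields a space of dimension $N_1+n_*$ on which
$\|F\|^2\lesssim h_1^{4-2\alpha}|SF|^2$, as required.

Finally let $j=N_1+n_*+i$. The proof of Theorem \ref{T:min}(i) gives
$\bar\lambda_j\gtrsim\Lambda(h_1,h_2)$, so only the first term of $\gamma_j$ remains.
If $i+n_*>c_0N_2$, this term is of order
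$h_1^{2\alpha}(h_2/h_1)^{4-m}\le\Lambda(h_1,h_2)$. Otherwise let $W$ be the boundary
directions, and apply Lemma \ref{L:corr} with $F_0\in U_{i+n_*}(W)$. By \eqref{E:test},
we may take $A=N_2^{-1}i^{4/m}\sum_qF_0(\bar y_q)^2$ in \eqref{E:corr}. Since
$h_1^{4-2\alpha}=h_1^{4-2\tau}/N_1$ and $N_1\ge N_2$, we obtain a space of dimension
$j$ on which
\[
 \|F\|^2\lesssim h_1^{4-2\tau}N_2^{-1}i^{4/m}|SF|^2 .
\]
Together with \eqref{E:minmax}, this proves Theorem \ref{T:all}.\qed

\subsection{Lower bound for random points}
From now on $m\ge2$. Random points form clusters that contain points of both types. We
interpolate on a cluster by harmonic functions, so that its interior points impose no
further condition. Let $\Ball$ be the open unit ball of $\R^m$, and fix an integer $K$
with $(2\theta-1)(K+1)>\alpha$. In particular, $K+1>\alpha$.

\begin{lemma}\label{L:harm}
Let $1\le k\le K$. For $z\in(2\Ball)^k$, let $M_0(z)$ be the least supremum norm on
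$2\Ball$ of a harmonic polynomial $P$ of degree at most $K$ with $P(0)=1$ and
$P(z_1)=\dots=P(z_k)=0$. Then $\operatorname{vol}\{M_0>u\}\lesssim u^{-m}$ for all
$u>0$.
\end{lemma}

\begin{proof}
For orthonormal $e,e'\in\R^m$, put $\zeta(\xi)=\xi\cdot e+\ii\,\xi\cdot e'$. The real
part of a polynomial in $\zeta$ is harmonic. By compactness of $(\mathbb S^{m-1})^k$,
there are $c>0$ and finitely many such maps $\zeta$ such that, for every $z$, one of
them satisfies $|\zeta(z_j)|\ge c|z_j|$ for all $j$. Fix $\zeta$ and consider only
these $z$. Write $\zeta_j=\zeta(z_j)=r_je^{\ii\vartheta_j}$, and assume by symmetry
that $r_1\le\dots\le r_k$. The bounds below depend only on the $\zeta_j$. Integrating
out the other coordinates leaves a measure at most
$C\prod_jr_j^{m-1}\,dr_j\,d\vartheta_j$.

The polynomial $\operatorname{Re}\prod_j(1-\zeta/\zeta_j)$ gives
$M_0\lesssim(r_1\cdots r_k)^{-1}$, which settles the case $k=1$. For $k\ge2$, put
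\[
 Q(\zeta)=\prod_{j\ge3}(1-\zeta/\zeta_j),\qquad \phi_j=\arg(\zeta_jQ(\zeta_j)),\qquad
 p=\operatorname{Im}\big(e^{\ii(\vartheta_1-\phi_2)}Q(\zeta_1)\big)
 =|Q(\zeta_1)|\sin(\phi_1-\phi_2).
\]
The angles $\phi_1$ and $\phi_2$ are defined almost everywhere. The polynomial
$\operatorname{Re}((1+w\zeta)Q(\zeta))$ is admissible if
\[
 \operatorname{Re}(we^{\ii\phi_j})
 =-\frac{\operatorname{Re}Q(\zeta_j)}{r_j|Q(\zeta_j)|},\qquad j=1,2 .
\]
If $p\ne0$, these equations have a solution with
$|w|\le2/(r_1|\sin(\phi_1-\phi_2)|)$. Also $|Q(\zeta_1)|\le2^k$. Combining the two
constructions, with $\eta=1/(4km)$, we get
\begin{equation}\label{E:M0}
 M_0\lesssim\frac{\min\{1,r_2/|p|\}}{r_1\cdots r_k}
 \le\frac{(r_2/|p|)^{\eta}}{r_1\cdots r_k}.
\end{equation}

As a function of $\vartheta_1$ alone, $p$ is a trigonometric polynomial of degree at
most $k$. Its coefficient of $e^{\ii\vartheta_1}$ has modulus $\frac12$, because
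$Q(0)=1$. Write $e^{\ii k\vartheta_1}p=c'\prod_l(e^{\ii\vartheta_1}-w_l)$, with at most
$2k$ factors. Then $|c'|\prod_l(1+|w_l|)\ge\frac12$. So $|p|\le v<\frac12$ forces
$|e^{\ii\vartheta_1}-w_l|\le(2v)^{1/(2k)}(1+|w_l|)$ for some $l$. Hence
$\{\vartheta_1:|p|\le v\}$ has measure $O(v^{1/(2k)})$ for all $v>0$.

By \eqref{E:M0}, $M_0>u$ implies $|p|^\eta\le a/r_1$, where
$a=Cr_2^\eta/(u\,r_2\cdots r_k)$. Integration in $\vartheta_1$ and $r_1$ therefore
gives at most
\[
 C\int_0^\infty\min\{1,(a/r_1)^{2m}\}\,r_1^{m-1}\,dr_1\lesssim a^m .
\]
Integration in the remaining variables gives at most
\[
 Cu^{-m}\int_{r_2\le\dots\le r_k\le2}r_2^{\eta m}\prod_{j\ge2}\frac{dr_j}{r_j}
 \lesssim u^{-m}\int_0^2r^{\eta m-1}\log^{k-2}(2/r)\,dr\lesssim u^{-m}.\qedhere
\]
\end{proof}

For $Z\subset\Ball$ with $2\le|Z|\le K+1$, put
$M(Z)=\max_{z\in Z}M_0((z'-z)_{z'\in Z\setminus\{z\}})$. Put $M(Z)=1$ if $|Z|\le1$. A
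linear change of variables in Lemma \ref{L:harm} shows that, for $|Z|\ge2$, the
configurations with $M(Z)>u$ have volume $O(u^{-m})$. This holds both when all points
of $Z$ vary and when one of them is fixed at $0$.

\smallskip\noindent\emph{Step 1: a good event.}
Let $h=N^{-1/m}$, and list all the directions as $v_1,\dots,v_N$. Let $j_\ell\ge0$ be
the least integer such that $\CC(v_\ell,R_\ell)$, with $R_\ell=2^{-j_\ell}h$, contains
at most $K$ other directions. Identify antipodal points, and map this double cap onto
$\Ball$ by normal coordinates at $v_\ell$ divided by $R_\ell$. Let $Z_\ell\subset\Ball$
be the image of the boundary directions, including $v_\ell$ if it is one, and put
$M_\ell=M(Z_\ell)$. Let $Z'_\ell$ be the image of the interior directions other than
$v_\ell$, and put $A_\ell=\prod_{z\in Z'_\ell}|z|^{-1}$. Fix $T\ge1$ and put
$u=T(N_2^2/N)^{1/m}$. We claim that, with probability at least $1-CT^{-m}-o(1)$,
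\begin{equation}\label{E:good}
 2^{\alpha j_\ell}M_\ell\le u\quad\text{and}\quad A_\ell\le h^{-2}
 \qquad\text{for all }\ell .
\end{equation}

Condition on $v_\ell$, and fix one of the two types, with $N'\in\{N_1,N_2\}$ points.
Consider the event that $j_\ell=j$, that exactly $k$ other directions of this type lie
in the double cap, and that their images belong to a symmetric set $E\subset\Ball^k$. If
$j\ge1$, minimality of $j_\ell$ requires $K+1-k$ further directions in the double cap of
twice the radius. A union bound over the labels shows that the event has probability
\begin{equation}\label{E:prob}
 \lesssim(N'/N)^k\,2^{-jm(K+1)}\operatorname{vol}(E),
\end{equation}
where $\operatorname{vol}(E)=1$ for $k=0$. The same bound holds for $j=0$.

If $|Z_\ell|\ge2$, then the double cap contains $k\ge1$ other boundary directions when
$v_\ell$ is a boundary direction, and $k\ge2$ otherwise. So the first inequality in
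\eqref{E:good} fails for some such $\ell$ with probability
\[
 \lesssim\Big(N_2\frac{N_2}{N}+N_1\frac{N_2^2}{N^2}\Big)
 \sum_{j\ge0}2^{-jm(K+1)}(2^{-\alpha j}u)^{-m}\lesssim T^{-m}.
\]
If $|Z_\ell|\le1$, failure means that $2^{\alpha j_\ell}>u$. Since
$u^m\ge N^{2\theta-1}$, this occurs for some $\ell$ with probability
$\lesssim Nu^{-m(K+1)/\alpha}=o(1)$, by the choice of $K$. Finally, $|z|^{-3m/4}$ is
integrable on $\Ball$. By Markov's inequality and \eqref{E:prob},
$\mathbb P(A_\ell>h^{-2})\lesssim h^{3m/2}=N^{-3/2}$. This proves the claim.

\smallskip\noindent\emph{Step 2: cardinal functions.}
Assume \eqref{E:good}. Fix $\ell$ and omit it from $R$, $Z$, $Z'$, $M$ and $A$. In the
rescaled normal coordinates, $R^2L=\Delta+R^2\mathcal E$. Here $\mathcal E$ is a
second-order operator whose coefficients and their derivatives are bounded uniformly in
$R$. Let $\mathcal G$ be the solution operator of the Dirichlet problem for $\Delta$ on
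$\Ball$ with zero boundary values. By the Schauder estimates \cite[Chapter 6]{GT}, it is
bounded from $C^{k_0-2,1/2}(\overline\Ball)$ to $C^{k_0,1/2}(\overline\Ball)$. All norms
in this step are those of the latter space. For large $N$, the operator
$\mathcal J=(I+R^2\mathcal G\mathcal E)^{-1}$ exists and satisfies
\[
 R^2L\mathcal J=\Delta,\qquad \mathcal J=I+O(R^2).
\]

For $z\in Z$, there is a harmonic polynomial $P_z$ of norm $O(M)$ that equals $1$ at $z$
and $0$ on $Z\setminus\{z\}$. Then $L\mathcal JP_z=0$, and the matrix
$[\mathcal JP_z(z')]_{z,z'\in Z}$ equals $I+O(R^2M)$. Moreover,
$R^2M\le h^2u\le Th\to0$. Hence any data $w\in\R^Z$ are attained by a solution of $LU=0$
of norm $O(M|w|)$.

If $v_\ell$ is a boundary direction, let $U$ be such a solution with $U(0)=1$ and $U=0$
on $Z\setminus\{0\}$. If $v_\ell$ is an interior direction, put
$G(\xi)=\prod_{z\in Z'}(1-\xi\cdot z/|z|^2)$. The function
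$U_0=R^2\mathcal J\mathcal GG$ satisfies $LU_0=G$ and has norm $O(R^2A)=O(1)$. Subtract
from it a solution of the homogeneous equation with the same values on $Z$, and call the
result $U$. Then $LU(0)=1$, $LU=0$ on $Z'$, and $U=0$ on $Z$. In both cases $U$ has norm
$O(M)$.

Divide $\{\frac12<|\xi|<1\}$ into $K+1$ annuli of equal width. One of them contains no
point of $Z\cup Z'$. Multiply $U$ by a radial cutoff that passes from $1$ to $0$
strictly inside this annulus, and extend the product with the right parity. The cutoff
is constant near every sampling direction. So we obtain a function $F_\ell$ such that
$SF_\ell$ is the $\ell$th unit vector and $F_\ell/M_\ell$ is an $R_\ell$-atom.

\smallskip\noindent\emph{Step 3: summation.}
The double caps $\CC(v_\ell,R_\ell)$ of one radius $R$ have bounded overlap. Indeed, the
centers of those containing a given point lie in $O(1)$ sets of diameter less than $R$
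for the angle between lines, and each such set holds at most $K+1$ of these centers. By
Lemma \ref{L:atom} and \eqref{E:good},
\[
 \Big\|\sum_\ell z_\ell F_\ell\Big\|^2
 \lesssim\sum_\ell z_\ell^2M_\ell^2R_\ell^{-2\alpha}\le u^2h^{-2\alpha}|z|^2 .
\]
Thus \eqref{E:dual} gives
$\bar\lambda_N\gtrsim u^{-2}h^{2\alpha}=T^{-2}N^{-(2s-3)/m}N_2^{-4/m}$. Choosing $T$
large in terms of $\varepsilon$ proves the lower bound in Theorem \ref{T:rand}, with
probability at least $1-\varepsilon/2$.

\subsection{Upper bound for random points}
Put $h=N^{-1/m}$ and $r=TN_2^{-2/m}$, with $T\ge1$ fixed. From the first half of the
boundary sample, form $n_*+1$ pairs of groups, all disjoint and of size $\asymp N_2$.
For one pair of groups, count the pairs of directions, one from each group, at distance
at most $r$. The count has mean $\asymp N_2^2r^m=T^m$ and variance
$\lesssim T^m+N_2^3r^{2m}$. By Chebyshev's inequality, with probability at least
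$1-CT^{-m}-o(1)$ we find $n_*+1$ disjoint pairs $(w_i,w_i')$ of boundary directions at
distance at most $r$. Condition on the first half of the boundary sample, and assume
that this event holds.

Choose $c_i$ with $\sum_ic_i^2=1$ such that the functional
$\nu(F)=\sum_ic_i(F(w_i)-F(w_i'))$ vanishes on $\Y_s$. Let $\nu_n\in\Y_n$ represent
$\nu$ on $\Y_n$. Then $\nu_s=0$, and $\|\nu_n\|_0^2\lesssim r^2\nn^{m+1}$ by
\eqref{E:Bern}. Let $z\in\R^N$ have the entries $c_i$ at $w_i$, $-c_i$ at $w_i'$, and
zero elsewhere. We may assume that $\bar\lambda_N>0$. Then $F=S^*(SS^*)^{-1}z$ satisfies
\begin{equation}\label{E:F}
 SF=z,\qquad \nu(F)=2,\qquad \|F\|^2\le2/\bar\lambda_N .
\end{equation}

The degrees with $\nn>1/h$ contribute to $\nu(F)$ at most
\[
 Cr\Big(\sum_{\nn>1/h}\nn^{m+1-2\tau}\Big)^{1/2}\|F\|\lesssim rh^{\alpha-1}\|F\| .
\]
For the remaining degrees we distinguish two cases.

If $N_1\le\kappa N_2$, their contribution is $\langle g,F\rangle_{L^2}$, where
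$g=\sum_{\nn\le1/h}\nu_n$ and $\|g\|_0\lesssim rh^{-1-m/2}$. The function $F$ vanishes
on the second half of the boundary sample, which has $\asymp N$ points and is
independent of $g$. We apply Lemma \ref{L:zero}(ii) with $t=\tau$.

If $N_1>\kappa N_2$, their contribution is $\langle g,LF\rangle_{L^2}$, where
\[
 g=\sum_{\nn\le1/h,\ n\ne s}\frac{\nu_n}{L_n},\qquad
 \|g\|_0^2\lesssim r^2\sum_{\nn\le1/h}\nn^{m-3}\lesssim\chi\,r^2h^{2-m}.
\]
The function $LF$ vanishes on the interior sample, which has $\asymp N$ points and is
independent of $g$. We apply Lemma \ref{L:zero}(ii) with $t=\tau-2$.

In both cases Markov's inequality gives
$|\nu(F)|\lesssim T\chi^{1/2}rh^{\alpha-1}\|F\|$, with conditional probability at least
$1-1/T$. By \eqref{E:F},
\[
 \bar\lambda_N\lesssim T^2\chi\,r^2h^{2\alpha-2}
 =T^4\chi\,N^{-\frac{2s-3}{m}}N_2^{-\frac4m}.
\]
For $T$ large in terms of $\varepsilon$, the total probability of failure is at most
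$\varepsilon/2$. With \eqref{E:minmax}, this completes the proof of Theorem
\ref{T:rand}.\qed

\end{document}
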